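# Tower Complexity of Linear-bounded Term Rewrite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear-bounded term rewriting systems were introduced as a class that can be learned from positive examples. Their size conditions are designed for innermost derivations, whereas the examples come from arbitrary derivations. In this paper, we determine what this difference costs. Without further conditions, membership of an example is undecidable. For left-linear systems that also keep their unmeasured arguments bounded, it is decidable, and the accepted languages are exactly those decidable in time a tower of twos of height $n+O(1)$. Terminating systems already attain this bound, although innermost evaluation can always be tabulated in time $2^{O(n)}$. The same tower is the optimal update time for consistent and conservative learning.

## 1 Introduction

Gold [6] showed that positive examples do not suffice to identify even the regular languages, and Angluin [2] characterized the families of recursive concepts for which they do suffice. Shinohara [14] gave a convenient criterion for concepts defined by finite sets of rules. To apply it, one bounds the rules that can take part in deriving an example and shows that membership of an example is decidable.

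Krishna Rao brought this method to term rewriting systems (TRSs) [10, 11]. In the *linear-bounded* systems of [11], an argument filter selects the arguments to be measured, and linear inequalities ensure that no call or result is larger than the input. The size bounds of [11] concern innermost derivations. The concept to be learned, however, consists of all input-output pairs of unrestricted rewriting. Its decidability is stated there, without proof, as a consequence of those bounds.

In this paper, we ask how much a linear-bounded system can compute once it is allowed to leave the innermost strategy. We first observe that the decidability statement fails for two simple reasons: unmeasured arguments may grow, and rules need not be left-linear. We call a system *tame* if neither happens. All data in a computation of a tame system have linear size, and innermost evaluation can be tabulated in exponential time.

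Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(n+1)=2^{\mathrm{tw}(n)}$. Our main result is that tame systems accept exactly the languages in
$$\mathbf T=\bigcup_{c\ge 0}\mathrm{DTIME}(\mathrm{tw}(n+c)).$$
Moreover, each of these languages is accepted by a tame system that terminates on all terms. In particular, a single terminating first-order system whose data never grow defines a TOWER-complete concept.

The closest results that we know are those of Kop and Simonsen [8, 9] on cons-free programs. There, unrestricted first-order rewriting gives exponential time, and all higher types together give the elementary languages. We build on their representation of numbers by non-deterministic terms, and compare the results in the last section.

Section 2 fixes notation and quotes two theorems. Section 3 defines tame systems, and sections 4 and 5 prove the upper and lower bounds. Section 6 determines the cost of inference from positive data, and section 7 discusses related work and an open problem.

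## 2 Preliminaries

A signature $\Sigma$ is a finite set of symbols, partitioned into *defined symbols* $D$ and *constructors* $C$. We assume that $C$ contains a constant. A *constructor term* contains no defined symbol. A *call* is a term whose root is defined, and a *level 1 term* is a call whose arguments are constructor terms.

All our TRSs are finite constructor systems: in each rule $l\to r$, the term $l$ is a level 1 term containing every variable of $r$. The arguments of $l$ are its *patterns*. As in [11], rules may overlap. We write $\Rightarrow$ for a rewrite step at any position, and call $u$ a *reduct* of $t$ if $t\Rightarrow^*u$.

**Definition 1** An *example* is a pair $(t,v)$ of a ground level 1 term and a ground constructor term. The *concept* of a TRS $R$ is the set $\Phi(R)$ of examples with $t\Rightarrow_R^*v$.

**Definition 2** For $w=e_1\cdots e_n\in\{0,1\}^*$, let $\overline w$ be the constructor term $\mathtt b_{e_1}(\cdots\mathtt b_{e_n}(0)\cdots)$. A TRS *accepts* the language $\{w\mid \mathtt{main}(\overline w)\Rightarrow^*1\}$.

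The class TOWER [13] is the union of the classes $\mathrm{DTIME}(\mathrm{tw}(e(n)))$ over elementary functions $e$. Completeness refers to elementary many-one reductions.

**Definition 3** An *inference machine* reads an enumeration of a nonempty concept and outputs a conjecture after each example. It *infers* a class if, on every enumeration of every nonempty member, its conjectures stabilize on a description of that member. It is *consistent* if, on these enumerations, each conjecture contains all examples read so far. It is *conservative* if it keeps its conjecture whenever that conjecture contains all examples read so far. Its *update time* is the time between reading an example and producing the next conjecture.

A system $R$ is *reduced* w.r.t. a set $S$ of examples if $S\subseteq\Phi(R)$ and no proper subset of $R$ has this property. We use two known results, stated here for constructor systems.

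**Theorem 1** (Shinohara [14]) *Let $E$ be a recursively enumerable set of rules such that membership in $\Phi(R)$ is uniformly decidable for finite $R\subseteq E$. Suppose that for every finite $S$ and every $m$, the systems $R\subseteq E$ with $|R|\le m$ that are reduced w.r.t. $S$ define finitely many concepts. Then $\{\Phi(R)\mid R\subseteq E,\ |R|\le m\}$ is inferable for every $m$.*

**Theorem 2** (Arts and Giesl [3]) *If $R$ is not terminating, there are rules $l_h\to r_h$, calls $u_h$ occurring in $r_h$, and ground substitutions $\sigma_h$, for $h\ge0$, such that $u_h\sigma_h$ reduces to $l_{h+1}\sigma_{h+1}$ by steps below the root.*

## 3 Tame Linear-bounded Systems

**Definition 4** An *argument filter* $\pi$ assigns to each $f\in D$ a set $\pi(f)$ of *measured* argument positions. The *parametric size* $[t]$ is the linear expression given by:

- $[x]=x$ for a variable $x$, and $[c]=0$ for a constant $c\in C$;
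- $[c(t_1,\dots,t_q)]=1+[t_1]+\dots+[t_q]$ for $c\in C$ and $q\ge1$;
- $[f(t_1,\dots,t_q)]=\sum_{i\in\pi(f)}[t_i]$ for $f\in D$.

The *width* $\|t\|$ is the maximum of $[u]$ over all subterms $u$ of $t$. Inequalities between these expressions must hold for all values of the variables in $\mathbb N$.

**Definition 5** A rule $l\to r$ is *linear-bounded* w.r.t. $\pi$ if $[l]\ge[r]$, and $[l]\ge[u]$ for every call $u$ in $r$. A TRS is linear-bounded if all its rules are linear-bounded w.r.t. one filter.

**Remark 1** This is equivalent to the definition in [11]. There, the calls of $r$ are replaced from the inside out by fresh variables, each constrained to be at most the size of the call it replaces. All coefficients are non-negative, so it suffices to give each fresh variable its largest permitted value. This yields Definition 5.

We allow $\pi(f)=\emptyset$. One can avoid this by giving $f$ an extra measured argument that is $0$ in every rule.

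The next theorem shows that Theorem 5 of [11] needs additional hypotheses.

**Theorem 3** *Whether $(t,v)\in\Phi(R)$ is undecidable for linear-bounded $R$, even if (a) $R$ is left-linear, or (b) all arguments are measured.*

*Proof:* (a) Encode a two-counter machine with one binary defined symbol per state. Use rules such as $q(x,y)\to q'(\mathtt s(x),y)$, $q(\mathtt s(x),y)\to q'(x,y)$ and $q(0,y)\to q''(0,y)$, together with $q_{\rm halt}(x,y)\to0$. These rules are linear-bounded w.r.t. the empty filter.

(b) Let $(u_i,v_i)$ be an instance of Post's correspondence problem. Make each letter $\alpha$ a unary defined symbol with the rule $\alpha(1)\to1$, and add
$$g(0)\to f(u_i(0),v_i(0)),\qquad f(x,y)\to f(u_i(x),v_i(y)),\qquad f(x,x)\to1.$$
Letters contribute nothing to parametric sizes, so the system is linear-bounded. We have $g(0)\Rightarrow^*1$ exactly when the instance has a solution. ◇

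We therefore exclude both phenomena.

**Definition 6** A rule $l\to r$ is *tame* w.r.t. $\pi$ if it is linear-bounded, left-linear, and satisfies $\|l\|\ge\|r\|$. A TRS is tame if all its rules are tame w.r.t. one filter.

Tameness is decidable, since it is expressible in Presburger arithmetic. When all arguments are measured, $\|t\|=[t]$ and the width condition is automatic. Thus the system for append and reverse in [11] is tame.

**Example 1** The usual rules for division are
$$\begin{aligned}\mathtt{minus}(x,0)&\to x,&\mathtt{minus}(\mathtt s(x),\mathtt s(y))&\to\mathtt{minus}(x,y),\\ \mathtt{quot}(0,\mathtt s(y))&\to0,&\mathtt{quot}(\mathtt s(x),\mathtt s(y))&\to\mathtt s(\mathtt{quot}(\mathtt{minus}(x,y),\mathtt s(y))).\end{aligned}$$
They are tame when only the first arguments are measured. The filter is what allows the last rule to duplicate $y$. ◇

**Lemma 1** A left-linear, linear-bounded rule is tame if every unmeasured argument in its right-hand side is a variable, a constant or a call.

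*Proof:* The variables, constants and calls of $r$ have parametric size at most $\|l\|$. Any other subterm is reached through constructors alone from $r$ or from a measured argument of a call. Its parametric size is therefore at most $[l]$. ◇

## 4 Some Properties of Tame Systems

Throughout this section, $R$ is tame.

**Lemma 2** If $t$ is ground and $t\Rightarrow t'$, then $[t]\ge[t']$ and $\|t\|\ge\|t'\|$.

*Proof:* Let the step replace $l\sigma$ by $r\sigma$, and give each variable $x$ the value $[x\sigma]$. Then $[l\sigma]\ge[r\sigma]$, so no subterm containing the redex grows in parametric size. A subterm of $r\sigma$ either occurs in some $x\sigma$, and hence in $l\sigma$, or is $u\sigma$ for a subterm $u$ of $r$. In the second case $[u\sigma]\le\|l\sigma\|$ by tameness. All other subterms are unchanged. ◇

**Remark 2** For fixed $R$, innermost evaluation of level 1 terms of width $n$ takes time $2^{O(n)}$ by the standard tabulation method (compare [5, 7]). Left-linear patterns cannot distinguish irreducible calls, so represent them all by a new constant $\bot$. By Lemma 2, only $2^{O(n)}$ terms over $C\cup\{\bot\}$ can occur as arguments or results. The table of innermost results of calls on these arguments is a least fixed point, computable in time polynomial in their number.

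This method fails for unrestricted rewriting, where an unevaluated argument can be copied and its copies reduced differently. We record instead what can be observed of such an argument. The construction is a finite form of the nested-set semantics of [12].

**Definition 7** Let $O_0$ be the set of constants in $C$, and let
$$O_{h+1}=O_0\cup\{c(A_1,\dots,A_q)\mid c\in C\text{ of arity }q\ge1,\ A_i\subseteq O_h\}.$$
The members of these increasing sets are *observations*. A ground term $t$ *satisfies* $c(A_1,\dots,A_q)$, where $q\ge0$, if $t\Rightarrow^*c(t_1,\dots,t_q)$ with each $t_i$ satisfying every member of $A_i$. We write $t\models o$ for satisfaction, and $t\models A$ if $t\models o$ for all $o\in A$.

For a constructor term $p$ and a map $\rho$ from variables to finite sets of observations, define $p^\rho$ by
$$x^\rho=\rho(x),\qquad c(p_1,\dots,p_q)^\rho=\{c(p_1^\rho,\dots,p_q^\rho)\}.$$

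**Lemma 3** Let $t$ be ground.

(a) If $t\Rightarrow^*t'$ and $t'\models o$, then $t\models o$.

(b) If $t\models o$ and $[t]\le n$, then $o\in O_n$.

(c) If $p$ is a linear constructor term, then $t\models p^\rho$ if and only if $t\Rightarrow^*p\sigma$ for some $\sigma$ with $x\sigma\models\rho(x)$ for all $x$ in $p$.

*Proof:* Part (a) is immediate. Part (b) follows by induction on $o$, since $t\Rightarrow^*c(t_1,\dots,t_q)$ gives $[t_i]\le n-1$ by Lemma 2. Part (c) follows from (a) by induction on $p$. Linearity allows the substitutions for the arguments of $p$ to be combined. ◇

**Theorem 4** *Let $(t,v)$ be an example and let $n\ge\|t\|$. Whether $t\Rightarrow_R^*v$ is decidable in time $2^{O(z\cdot\mathrm{tw}(n+\kappa))}$. Here $z$ is the total length of $\Sigma,R,t,v$, with arities in unary, and $\kappa=2a|C|$, where $a\ge1$ bounds the arities in $C$.*

*Proof:* A *fact* is a tuple $(f,A_1,\dots,A_q,o)$ with $f\in D$ of arity $q$, all $A_i\subseteq O_n$, and $o\in O_n$. Given a set $F$ of facts and a map $\rho$ from variables to subsets of $O_n$, define
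$$\begin{aligned}
V(x,\rho)&=\rho(x),\\
V(c(u_1,\dots,u_q),\rho)&=\{c(A_1,\dots,A_q)\in O_n\mid A_i\subseteq V(u_i,\rho)\text{ for all }i\},\\
V(f(u_1,\dots,u_q),\rho)&=\{o\mid (f,A_1,\dots,A_q,o)\in F\text{ for some }A_i\subseteq V(u_i,\rho)\},
\end{aligned}$$
where $c\in C$ and $f\in D$. We omit $\rho$ for ground terms.

Start with $F=\emptyset$ and repeat the following operation until nothing changes:

> For each rule $f(p_1,\dots,p_q)\to r$, each $\rho$ such that all $p_i^\rho\subseteq O_n$, and each $o\in V(r,\rho)$, add $(f,p_1^\rho,\dots,p_q^\rho,o)$ to $F$.

We claim that, for the final $F$, we have $t\Rightarrow^*v$ if and only if $v^\emptyset\subseteq V(t)$.

*Soundness.* Call a fact $(f,A_1,\dots,A_q,o)$ true if $f(t_1,\dots,t_q)\models o$ whenever $t_i\models A_i$ for all $i$. Suppose that all current facts are true. Induction on $u$ then gives
$$u\sigma\models V(u,\rho)\quad\text{whenever }x\sigma\models\rho(x)\text{ for all }x\text{ in }u.\tag{1}$$
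Consider a fact about to be added, and let $t_i\models p_i^\rho$ for all $i$. By Lemma 3(c) and left-linearity, there is one $\sigma$ with $t_i\Rightarrow^*p_i\sigma$ for all $i$ and $x\sigma\models\rho(x)$ for all variables $x$ of the rule. Hence $f(t_1,\dots,t_q)\Rightarrow^*r\sigma$, and $r\sigma\models o$ by (1). So the new fact is true, and (1) holds for the final $F$. In particular, $v^\emptyset\subseteq V(t)$ implies $t\Rightarrow^*v$ by Lemma 3(c).

*Completeness.* Let $l=f(p_1,\dots,p_q)\to r$ be a rule and let $l\sigma$ be a ground redex of width at most $n$. Put $\rho(x)=V(x\sigma)$, so that $V(r\sigma)=V(r,\rho)$. By (1) and Lemma 3(c), $p_i\sigma\models p_i^\rho$. Lemma 3(b) then gives $p_i^\rho\subseteq O_n$.

Induction on a constructor term $p$ shows that $p^\rho\subseteq O_n$ implies $p^\rho\subseteq V(p\sigma)$. For every $o\in V(r\sigma)$, the fact $(f,p_1^\rho,\dots,p_q^\rho,o)$ lies in $F$, and therefore $o\in V(l\sigma)$. Thus $V(r\sigma)\subseteq V(l\sigma)$.

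The clauses for $V$ are monotone in the values of the arguments, and by Lemma 2 every redex in a derivation from $t$ has width at most $n$. So $t\Rightarrow^*v$ implies $V(v)\subseteq V(t)$. It also implies $v^\emptyset\subseteq O_n$ by Lemma 3, and hence $v^\emptyset\subseteq V(v)$. This proves the claim.

*Time.* There are $2^{O(z|O_n|)}$ facts and maps $\rho$, and the algorithm is polynomial in this quantity. Put $K=a|C|$ and $y_h=a|O_h|+K$. Since $|O_{h+1}|\le|C|\,2^{a|O_h|}$, we have
$$y_{h+1}\le 2K\cdot2^{a|O_h|}\le2^{y_h}.$$
Also $y_0\le\kappa\le\mathrm{tw}(\kappa)$. Therefore $|O_n|\le\mathrm{tw}(n+\kappa)$. ◇

For a fixed signature and $z$ polynomial in $n$, this running time is $\mathrm{tw}(n+O(1))$.

## 5 The Power of Terminating Tame Systems

In this section, we show that the tower is attained. A number will be represented by a term that can reduce to any one of its bits, paired with the position of that bit. The position is again such a term, so each layer of constructors gives one more exponential.

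Termination needs care, because an arbitrary term may offer both bit values at the same position. Our predecessor therefore commits to every bit before it returns anything. Its result represents a number even when its input does not.

### 5.1 Counting

Fix $c\ge1$ and put $N_j=\mathrm{tw}(c+j)$. The constructors are the *digits* $0,\dots,N_0-1$, which are constants, and the unary symbols $\mathtt s,\mathtt b_0,\mathtt b_1$. Write $\underline n$ for $\mathtt s^n(0)$.

The rules below are schemes in which $d$ ranges over digits and $e,g$ range over $\{0,1\}$. Arithmetic on $d,e,g$ is evaluated when a scheme is instantiated. The letters $a,i,k,t,x,y$ are variables.

$$\begin{aligned}
\mathtt{same}(d,d)&\to1\\
\mathtt{and}(1,e)&\to e\\
\mathtt{clip}(0,d)&\to d\\
\mathtt{clip}(\mathtt s(k),\mathtt b_e(x))&\to\mathtt b_e(\mathtt{clip}(k,x))\\
\mathtt{tab}(\mathtt s(k),e,i,t)&\to\mathtt b_e(\mathtt{clip}(k,i))\\
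\mathtt{tab}(k,e,i,t)&\to\mathtt{clip}(k,t)\\[6pt]
\mathtt{top}(\mathtt s(0))&\to\mathtt s(N_0-1)\\
\mathtt{top}(\mathtt s(\mathtt s(k)))&\to\mathtt s(\mathtt{ones}(\mathtt s(k),\mathtt{top}(\mathtt s(k))))\\
\mathtt{ones}(\mathtt s(k),\mathtt s(i))&\to\mathtt b_1(\mathtt{clip}(k,i))\\
\mathtt{ones}(k,\mathtt s(i))&\to\mathtt{ones}(k,\mathtt{dec}(k,i))\\[6pt]
\mathtt{bit}(k,\mathtt b_e(y),i)&\to\mathtt{and}(\mathtt{eq}(k,y,i),e)\\
\mathtt{eq}(\mathtt s(0),x,y)&\to\mathtt{same}(x,y)\\
\mathtt{eq}(\mathtt s(\mathtt s(k)),x,y)&\to\mathtt{all}(\mathtt s(k),x,y,\mathtt{top}(\mathtt s(k)))\\
\mathtt{all}(k,x,y,0)&\to1\\
\mathtt{all}(k,x,y,\mathtt s(i))&\to\mathtt{and}(\mathtt{same}(\mathtt{bit}(k,x,i),\mathtt{bit}(k,y,i)),\ \mathtt{all}(k,x,y,\mathtt{dec}(k,i)))\\[6pt]
\mathtt{pred}(\mathtt s(0),0)&\to0\\
\mathtt{pred}(\mathtt s(0),d)&\to\mathtt s(d-1)\qquad(d>0)\\
\mathtt{pred}(\mathtt s(\mathtt s(k)),x)&\to\mathtt{sub}(\mathtt s(\mathtt s(k)),x,\mathtt{top}(\mathtt s(k)),1,\mathtt{same}(0,1))\\
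\mathtt{sub}(k,x,0,1,t)&\to0\\
\mathtt{sub}(\mathtt s(k),x,0,0,t)&\to\mathtt s(\mathtt{clip}(k,t))\\
\mathtt{sub}(\mathtt s(k),x,\mathtt s(i),g,t)&\to\mathtt{set}(\mathtt s(k),x,i,g,t,\mathtt{bit}(k,x,i))\\
\mathtt{set}(\mathtt s(k),x,i,g,t,e)&\to\mathtt{sub}(\mathtt s(k),x,\mathtt{dec}(k,i),\,g\cdot(1-e),\,\mathtt{tab}(k,e\oplus g,i,t))\\[6pt]
\mathtt{dec}(\mathtt s(k),x)&\to\mathtt{lev}(k,\mathtt s(0),x,x)\\
\mathtt{lev}(\mathtt s(k),a,\mathtt b_e(y),x)&\to\mathtt{lev}(k,\mathtt s(a),y,x)\\
\mathtt{lev}(k,a,d,x)&\to\mathtt{pred}(a,x)
\end{aligned}$$

Measure no argument of `same` or `and`, the first two arguments of `lev`, and the first argument of every other defined symbol. Each rule is then linear-bounded by inspection, and tame by Lemma 1.

**Definition 8** For a ground term $t$, let $\mathrm{Hd}(t)$ be the set of its reducts whose root is a constructor. For a set $H$ of ground terms, write $t\approx H$ if $\mathrm{Hd}(t)=\bigcup_{u\in H}\mathrm{Hd}(u)$. Write $t\approx u$ for $t\approx\{u\}$.

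The next lemma lets us calculate with $\approx$ by unfolding rules. It accounts for every reduction strategy.

**Lemma 4** Let $f(t_1,\dots,t_q)$ be a ground call in a left-linear constructor system. For each $i$, let $H_i$ be a set of constructor-rooted terms with $t_i\approx H_i$. Suppose that for each $i$, either

1. $t_i$ is a constructor term and $H_i=\{t_i\}$, or
2. every $i$-th pattern of $f$ is a variable or a constructor applied to variables.

Then $f(t_1,\dots,t_q)\approx H$, where $H$ consists of all $r\sigma$ such that $f(p_1,\dots,p_q)\to r$ is a rule, $p_i\sigma=t_i$ when $p_i$ is a variable, and $p_i\sigma\in H_i$ otherwise.

*Proof:* Each member of $H_i$ is a reduct of $t_i$, so each member of $H$ is a reduct of the call.

Conversely, a derivation from the call to a constructor-rooted term $u$ has a first root step. Thus $t_i\Rightarrow^*p_i\tau$ and $r\tau\Rightarrow^*u$ for some rule and some $\tau$. Define $\sigma$ on each pattern separately. If $p_i$ is a variable, put $p_i\sigma=t_i$. Otherwise, in case 1 let $\sigma$ agree with $\tau$. In case 2, $p_i\tau$ is a reduct of a member of $H_i$ with the same root, and we match $p_i$ against that member. Then $x\sigma\Rightarrow^*x\tau$ for every $x$, so $r\sigma\Rightarrow^*u$. ◇

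The choice $H_i=\mathrm{Hd}(t_i)$ is always available. Deeper patterns occur only in the first arguments of `top`, `eq` and `pred`, and we unfold these symbols only when that argument is some $\underline n$. So Lemma 4 applies to all the unfoldings below.

**Definition 9** We define three kinds of ground terms.

- A *$0$-numeral* of value $d$ is a term $X\approx d$, where $d$ is a digit.
- Let $\beta$ be a partial map from $\{0,\dots,N_j-1\}$ to $\{0,1\}$. A *$j$-table* for $\beta$ is a term $T\approx\{\mathtt b_{\beta(i)}(I_i)\mid i\in\mathrm{dom}\,\beta\}$, where each $I_i$ is a $j$-numeral of value $i$. If $\beta$ is total, $T$ is a *$(j+1)$-numeral*. Its value has binary expansion $\beta(0)\cdots\beta(N_j-1)$, with the most significant bit first.
- A *$j$-counter* of value $0$ is a term $U\approx0$. A $j$-counter of value $m>0$ is a term $U\approx\mathtt s(I)$, where $I$ is a $j$-numeral of value $m-1$.

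Since $\mathtt{same}(0,1)\approx\emptyset$, this term is a table for the empty map.

**Lemma 5** (a) If $X$ is a $j$-numeral, then $\mathtt{clip}(\underline j,X)$ is a $j$-numeral of the same value.

(b) If $T$ is a $j$-table for $\beta$, then so is $\mathtt{clip}(\underline{j+1},T)$. If also $I$ is a $j$-numeral of value $i\notin\mathrm{dom}\,\beta$, then $\mathtt{tab}(\underline{j+1},e,I,T)$ is a $j$-table for $\beta\cup\{i\mapsto e\}$.

*Proof:* The first `clip` rule gives (a) for $j=0$. Unfolding gives
$$\mathtt{clip}(\underline{j+1},T)\approx\{\mathtt b_{\beta(i)}(\mathtt{clip}(\underline j,I_i))\mid i\in\mathrm{dom}\,\beta\},$$
$$\mathtt{tab}(\underline{j+1},e,I,T)\approx\{\mathtt b_e(\mathtt{clip}(\underline j,I)),\ \mathtt{clip}(\underline{j+1},T)\}.$$
So (a) for $j$ implies (b) for $j$, which implies (a) for $j+1$. ◇

The symbol `dec` reads the level from its second argument and uses its first argument only as a budget.

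**Lemma 6** For all ground $K,X$ there is $J\subseteq\mathbb N$ such that
$$\mathtt{dec}(K,X)\approx\{\mathtt{pred}(\underline{h+1},X)\mid h\in J\}.$$
If $X$ is a $j$-numeral, we can take $J\subseteq\{j\}$. If moreover $K=\underline n$ with $n>j$, we can take $J=\{j\}$.

*Proof:* We show by induction on $[K]$ that, for all $a$ and all ground $Y$,
$$\mathtt{lev}(K,\underline a,Y,X)\approx\{\mathtt{pred}(\underline{a+h},X)\mid h\in J\}$$
for some $J$. Here $J\subseteq\{j\}$ if $Y$ is a $j$-numeral, with equality if also $K=\underline n$ and $n\ge j$.

The second `lev` rule, when it applies, contributes $h=0$. The first contributes terms $\mathtt{lev}(K',\underline{a+1},Y',X)$ with $K\Rightarrow^*\mathtt s(K')$. By Lemma 2, $[K']<[K]$, so the induction hypothesis applies to them.

If $Y$ is a $0$-numeral, exactly the second rule contributes. If $Y$ is a $(j+1)$-numeral, unfold using the nonempty set that defines it as a table. Then only the first rule can contribute, and each $Y'$ is a $j$-numeral. When $K=\underline n$ with $n\ge j+1$, it does contribute, with $K'=\underline{n-1}$. This completes the induction, and one unfolding of `dec` gives the lemma. ◇

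**Lemma 7** Let $j\ge0$ and $K=\underline{j+1}$.

(a) $\mathtt{top}(K)$ is a $j$-counter of value $N_j$.

(b) For $j$-numerals $X,Y$, we have $\mathtt{eq}(K,X,Y)\approx1$ if their values are equal, and $\mathtt{eq}(K,X,Y)\approx\emptyset$ otherwise.

(c) If $X$ is a $j$-numeral of value $m$, then $\mathtt{pred}(K,X)$ and $\mathtt{dec}(K,X)$ are $j$-counters of value $m$.

(d) If $X$ is *any* ground term and $\mathtt{pred}(K,X)\Rightarrow^*\mathtt s(u)$, then $u$ is a reduct of a $j$-numeral.

*Proof:* By Lemma 6, the claim about `dec` follows from the one about `pred`. We use induction on $j$. For $j=0$, all claims can be read from the rules. Assume them for $j$, and put $K'=\mathtt s(K)$.

(a) Let $U$ be a $j$-counter of value $m$. We claim that $\mathtt{ones}(K,U)$ is a $j$-table for the constant map $1$ on $\{0,\dots,m-1\}$. For $m=0$ it is $\approx\emptyset$. For $U\approx\mathtt s(I)$ we have
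$$\mathtt{ones}(K,U)\approx\{\mathtt b_1(\mathtt{clip}(\underline j,I)),\ \mathtt{ones}(K,\mathtt{dec}(K,I))\}.$$
The term $\mathtt{dec}(K,I)$ is a counter of value $m-1$, so the claim follows by induction on $m$. Taking $U=\mathtt{top}(K)$ gives a $(j+1)$-numeral of value $N_{j+1}-1$. This proves (a) for $K'$.

(b) Let $X$ be a $(j+1)$-numeral with bits $\beta$, and let $I$ be a $j$-numeral of value $i$. Then
$$\mathtt{bit}(K,X,I)\approx\{\mathtt{and}(\mathtt{eq}(K,I_h,I),\beta(h))\mid h<N_j\},$$
so (b) at level $j$ gives
$$\mathtt{bit}(K,X,I)\approx\beta(i).\tag{2}$$
Let $Y$ be another $(j+1)$-numeral and $U$ a $j$-counter of value $m$. By (2) and induction on $m$, the term $\mathtt{all}(K,X,Y,U)$ is $\approx1$ if $X$ and $Y$ agree at all positions below $m$, and is $\approx\emptyset$ otherwise. Take $U=\mathtt{top}(K)$.

(c), (d) Put $U_{N_j}=\mathtt{top}(K)$. For $i=N_j-1,\dots,0$, choose a $j$-numeral $I_i$ of value $i$ with $U_{i+1}\approx\mathtt s(I_i)$, and put $U_i=\mathtt{dec}(K,I_i)$. This is possible by (a) and (c) at level $j$, and $U_0\approx0$.

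For any ground $X$, let $B_i=\{e\in\{0,1\}\mid\mathtt{bit}(K,X,I_i)\Rightarrow^*e\}$. Unfolding `sub` and then `set` gives
$$\mathtt{sub}(K',X,U_{i+1},g,T)\approx\{\mathtt{sub}(K',X,U_i,\,g\cdot(1-e),\,\mathtt{tab}(K,e\oplus g,I_i,T))\mid e\in B_i\}.$$
This is one step of binary subtraction with borrow $g$. Starting from borrow $1$ and the empty table, we obtain
$$\mathtt{pred}(K',X)\approx\{W_\beta\mid\beta\in B_0\times\dots\times B_{N_j-1}\}.$$
If $\beta$ is all zeros, the final borrow is $1$ and $W_\beta=0$. Otherwise $W_\beta=\mathtt s(Z_\beta)$, where by Lemma 5 the term $Z_\beta$ is a $(j+1)$-numeral whose value is one less than that of $\beta$. This proves (d).

If $X$ is a $(j+1)$-numeral, then by (2) the product contains only the bit sequence of $X$. This proves (c). ◇

### 5.2 Simulating a Turing machine

Let $L\in\mathbf T$. Choose a deterministic machine for $L$ with one tape, indexed by $\mathbb Z$. The input occupies cells $1,\dots,n$. The head starts and halts on cell $0$ and never visits a negative cell. A halting configuration repeats forever. These conventions cost at most a quadratic overhead. We can therefore choose $c$ so that the machine halts in fewer than $N_{n-1}$ steps for all $n\ge1$.

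Increase $c$ until each cell content can be coded by a digit. A content is a tape symbol, together with the state if the head is present. Use $0,1$ for the unscanned input letters, $\square$ for the unscanned blank, and $\triangleright$ for the initial content of cell $0$.

Write $C_\tau(p)$ for the content of cell $p$ at time $\tau$. There is a function $\Delta$ on triples of digits such that
$$C_{\tau+1}(p)=\Delta(C_\tau(p-1),C_\tau(p),C_\tau(p+1)).$$
Let $\mathrm{acc}(d)$ be $1$ if $d$ contains an accepting state and $0$ otherwise. Let $\chi$ be $1$ if $L$ contains the empty word and $0$ otherwise.

The system $R_L$ consists of the rules of section 5.1 and the following ones. Here $p,w$ are also variables, and $d',d''$ are digits.

$$\begin{aligned}
\mathtt{main}(w)&\to\mathtt{len}(w,0,w)\\
\mathtt{len}(\mathtt b_e(x),k,w)&\to\mathtt{len}(x,\mathtt s(k),w)\\
\mathtt{len}(0,0,w)&\to\chi\\
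\mathtt{len}(0,\mathtt s(k),w)&\to\mathtt{out}(\mathtt{cell}(\mathtt s(k),w,\mathtt{tail}(\mathtt s(k),\mathtt{top}(\mathtt s(k))),\mathtt{top}(\mathtt s(k))))\\
\mathtt{tail}(k,0)&\to0\\
\mathtt{tail}(k,\mathtt s(i))&\to\mathtt{dec}(k,i)\\
\mathtt{cell}(k,w,0,0)&\to\square\\
\mathtt{cell}(k,w,0,\mathtt s(i))&\to\mathtt{read}(k,\triangleright,w,\mathtt{dec}(k,i))\\
\mathtt{cell}(k,w,\mathtt s(i),p)&\to\mathtt{step}(\mathtt{cell}(k,w,\mathtt{dec}(k,i),\mathtt{tail}(k,\mathtt{tail}(k,p))),\\
&\qquad\qquad\mathtt{cell}(k,w,\mathtt{dec}(k,i),\mathtt{tail}(k,p)),\\
&\qquad\qquad\mathtt{cell}(k,w,\mathtt{dec}(k,i),p))\\
\mathtt{read}(k,d,w,0)&\to d\\
\mathtt{read}(k,x,\mathtt b_e(w),\mathtt s(i))&\to\mathtt{read}(k,e,w,\mathtt{dec}(k,i))\\
\mathtt{read}(k,x,0,\mathtt s(i))&\to\square\\
\mathtt{step}(d,d',d'')&\to\Delta(d,d',d'')\\
\mathtt{out}(d)&\to\mathrm{acc}(d)
\end{aligned}$$

Measure no argument of `step` or `out`, the first two arguments of `len`, and the first argument of the other new symbols. Again each rule is linear-bounded and Lemma 1 applies, so $R_L$ is tame. No earlier symbol has received a new rule, so Lemmas 5–7 hold for $R_L$ with the same proofs.

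**Lemma 8** $R_L$ accepts $L$.

*Proof:* The empty word is handled by its own rule. Let $|w|=n\ge1$, and put $K=\underline n$ and $M=N_{n-1}$. All counters in this proof are $(n-1)$-counters. Write $p\ominus q=\max(p-q,0)$.

Let $P$ be a counter of value $p$. By Lemma 7(c), $\mathtt{tail}(K,P)$ is a counter of value $p\ominus1$. By induction on $p$, for every digit $d$ and word $u$, the term $\mathtt{read}(K,d,\overline u,P)$ is $\approx$ the symbol at position $p$ of $d\,u\,\square\square\cdots$, counting from $0$.

For $\tau,p\ge0$, put $G(\tau,p)=C_\tau(p-\tau-1)$. Negative cells always contain $\square$. Hence $G(\tau,0)=\square$ and
$$G(\tau+1,p)=\Delta(G(\tau,p\ominus2),\,G(\tau,p\ominus1),\,G(\tau,p)).$$
The `cell` rules express this recurrence and its initial values. By induction on $\tau$, we get $\mathtt{cell}(K,\overline w,U,P)\approx G(\tau,p)$ for all counters $U,P$ of values $\tau,p$.

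By Lemma 7(a), it follows that
$$\mathtt{main}(\overline w)\approx\mathrm{acc}(G(M-1,M))=\mathrm{acc}(C_{M-1}(0)).$$
The last digit is $1$ exactly when $w\in L$. ◇

**Lemma 9** $R_L$ terminates on all terms.

*Proof:* Suppose not, and take a sequence as in Theorem 2. By linear-boundedness and Lemma 2,
$$[l_h\sigma_h]\ge[u_h\sigma_h]\ge[l_{h+1}\sigma_{h+1}].$$
After discarding a prefix, we may assume that all these numbers are equal. Rank the defined symbols as follows:

`main` > `len` > `cell` > `read` > `tail` > `top` > `all` > `ones` > `bit` > `eq` > `dec` > `lev` > `pred` > {`sub`, `set`} > `tab` > `clip` > {`same`, `and`, `step`, `out`}.

The only calls that increase the rank go from `eq` to `all` or `top`, from `pred` to `top`, from `sub` to `bit`, and from `set` to `dec`. Each has parametric size $[l]-1$, and so do the recursive calls of `top` and `clip`. None of these calls occurs in the remaining sequence. The rank is therefore eventually constant.

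The final rank is not that of `len` or `lev`, because their recursive calls decrease the parametric size of the first argument. This leaves `cell`, `read`, `all`, `ones`, and the alternation of `sub` and `set`.

In each of these five loops, a fixed argument is matched against $\mathtt s(i)$ and replaced by $\mathtt{dec}(k,i)$. Any reductions of $i$ between `sub` and `set` can equally be performed under `dec`. So there are ground terms $K_h,X_h$ such that
$$\mathtt{dec}(K_h,X_h)\Rightarrow^*\mathtt s(X_{h+1})\qquad\text{for all }h\ge0.$$

By Lemmas 6 and 7(d), $X_1$ is a reduct of a numeral. Now suppose that $X_h$ is a reduct of a $j$-numeral $X$ of value $m$. Then $\mathtt{dec}(K_h,X)\Rightarrow^*\mathtt s(X_{h+1})$, so Lemma 6 gives $\mathtt{pred}(\underline{j+1},X)\Rightarrow^*\mathtt s(X_{h+1})$. By Lemma 7(c), $m>0$ and $X_{h+1}$ is a reduct of a $j$-numeral of value $m-1$. We obtain an infinite decreasing sequence of natural numbers, a contradiction. ◇

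Our main result now follows.

**Theorem 5** *For $L\subseteq\{0,1\}^*$, the following are equivalent.*

1. *$L\in\mathrm{DTIME}(\mathrm{tw}(n+c))$ for some constant $c$.*
2. *$L$ is accepted by a tame TRS.*
3. *$L$ is accepted by a terminating tame TRS whose constructors have arity at most one.*

*Proof:* Lemmas 8 and 9 show that 1 implies 3, and 3 trivially implies 2. Since $\|\mathtt{main}(\overline w)\|=|w|$, Theorem 4 shows that 2 implies 1. ◇

**Corollary 1** Deciding whether $(t,v)\in\Phi(R)$ for a given tame $R$ is TOWER-complete. It is already TOWER-complete for one fixed terminating $R$.

*Proof:* The upper bound is Theorem 4. Let $L$ consist of the encodings of triples $(\mathcal M,x,1^p)$ such that the deterministic machine $\mathcal M$ accepts $x$ within $\mathrm{tw}(p)$ steps. Then $L\in\mathbf T$. Every language in TOWER reduces to $L$ by taking $p$ elementary in $|x|$. Take $R=R_L$. ◇

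## 6 Inferability of Tame Systems from Positive Data

Fix $\Sigma$, a filter $\pi$, and $m\ge1$. Let $E_m$ be the set of rules that are tame w.r.t. $\pi$ and have at most $m$ occurrences of defined symbols in the right-hand side. We identify rules that differ by a renaming of variables. Put
$$\mathcal C_m=\{\Phi(R)\mid R\subseteq E_m,\ |R|\le m\}.$$

The inferability theorem of [11] bounds both the number and the length of the rules, so its classes are finite. Here the length is unbounded. Define the *weight* of $l\to r$ to be $\|l\|$ with all variables set to zero.

**Lemma 10** Every rule of $E_m$ of weight at most $n$ has $O(n+1)$ symbols, so there are finitely many such rules. A derivation from a ground term $t$ by rules of $E_m$ uses only rules of weight at most $\|t\|$.

*Proof:* Set all variables to zero. By tameness, every subterm of either side has parametric size at most $n$. Deleting the defined symbols cuts the two sides into a bounded number of pieces. Each piece has at most $n$ non-constant constructors, since all of them count towards the parametric size of the subterm at its top. Arities are bounded, so the first claim follows. The second follows from Lemma 2, because the weight of a rule is at most the width of any of its ground redexes. ◇

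**Theorem 6** *The class $\mathcal C_m$ is inferable from positive data.*

*Proof:* Membership is uniformly decidable by Theorem 4. In a system reduced w.r.t. a finite set $S$, every rule is used to derive an example of $S$. By Lemma 10 there are finitely many such systems, so Theorem 1 applies. ◇

**Remark 3** The bound on defined symbols cannot be dropped. Over the constructors $0,\mathtt s$, take the rules $p(0)\to0$, $p(\mathtt s(x))\to x$ and $z(0)\to0$. Adding $f(x)\to z(p^j(x))$ for $j=0,1,\dots$ gives a strictly increasing chain of concepts. Their union is obtained by adding $f(x)\to0$ instead. All these four-rule systems are tame, and no class containing such a chain and its union is inferable [2, 6].

We can also determine the cost of inference. Below, $\ell$ is the total length of the examples read so far, and $n$ is the largest $\|t\|$ among these examples $(t,v)$.

**Theorem 7** *(a) For all $\Sigma,\pi,m$ there is a constant $c$ such that a consistent and conservative machine infers $\mathcal C_m$ with update time $\ell^{O(1)}\mathrm{tw}(n+c)$. Its conjectures are finite sets of systems, each set denoting the intersection of their concepts.*

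*(b) For every $c$ there are $\Sigma,\pi,m$ such that no consistent and conservative machine infers $\mathcal C_m$ with update time $\ell^{O(1)}\mathrm{tw}(n+c)$, whatever form its conjectures take. In particular, the update time cannot be elementary in $\ell$.*

*Proof:* (a) For the set $S$ of examples read, let $\mathcal K(S)$ consist of all $R\subseteq E_m$ such that $|R|\le m$, every rule has weight at most $n$, and $S\subseteq\Phi(R)$. The machine outputs $\mathcal K(S)$ after the first example and whenever a new example lies outside its conjecture. Otherwise it keeps its conjecture. It is clearly consistent and conservative.

By Lemma 10, the number of candidate systems is at most exponential in a polynomial of $n$. Each candidate and each example has $O(n+1)$ symbols. Theorem 4 gives the time bound.

By Lemma 10, the target's rules of weight at most $n$ form a member of $\mathcal K(S)$. So each conjecture is contained in the target concept, and a conjecture that is never changed is correct.

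Suppose that there are infinitely many changes. Let $e_j$ be the example that refutes the $j$-th conjecture, and choose a member $R_j$ of that conjecture with $e_j\notin\Phi(R_j)$. Then $e_j\in\Phi(R_i)$ for all $i>j$.

Since $|R_j|\le m$, there is a maximal set $P$ of rules for which $J=\{j\mid P\subseteq R_j\}$ is infinite. Each rule outside $P$ belongs to $R_j$ for only finitely many $j\in J$. Fix $j\in J$ and write $e_j=(t,v)$. There are finitely many rules of weight at most $\|t\|$. Hence, for some $i>j$ in $J$, all such rules of $R_i$ lie in $P$. By Lemma 10, $e_j\in\Phi(P)\subseteq\Phi(R_j)$, a contradiction.

(b) By the time hierarchy theorem, choose $L\in\mathbf T$ outside $\mathrm{DTIME}(\mathrm{tw}(n+c+1))$. Let $R'=R_L\cup\{\mathtt{main}(w)\to1\}$. Choose $\Sigma,\pi,m$ so that $\mathcal C_m$ contains both $\Phi(R_L)$ and its superset $\Phi(R')$.

Suppose that a machine of the stated kind exists. After some finite sequence $\xi$ of examples from $\Phi(R_L)$, its conjecture denotes $\Phi(R_L)$. Given a word $w$, feed it $\xi$ followed by $(\mathtt{main}(\overline w),1)$. This sequence begins an enumeration of $\Phi(R')$.

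If $w\in L$, conservativeness forces the machine to keep its conjecture. If $w\notin L$, consistency forces a change. Since $\xi$ is fixed, this decides $L$ in time $|w|^{O(1)}\mathrm{tw}(|w|+c)=O(\mathrm{tw}(|w|+c+1))$, a contradiction. ◇

## 7 Discussion

Tame linear-bounded systems keep all their data of linear size. Nevertheless, passing from innermost to unrestricted rewriting raises their power from at most exponential time to a tower of height $n+O(1)$. This relates to earlier work as follows.

1. Kop and Simonsen [8] show that left-linear cons-free systems of type order $K$ accept exactly the languages decidable in time $\exp_2^K(O(n))$. They also note that dropping left-linearity gives Turing completeness, which parallels Theorem 3(b). In [9], they obtain all elementary languages from higher-order non-deterministic programs. In both settings, the types of a program fix the height of its tower. Here the system is first-order and the height grows with the input, so the resulting class strictly contains the elementary languages.

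2. Storing a bit string as the set of reducts of a term is an idea of [8, 9]. Simulating a machine from counting operations goes back to Jones [7], and indexing the bits of one counter by a smaller counter goes back to Stockmeyer [15]. Our additions are to nest the counters under ordinary constructors within a linear size budget, and to design a predecessor that makes every loop terminate even on ill-formed terms.

3. The width condition is a relative of quasi-interpretations [1, 5], which bound the size of values and give exponential-time call-by-value evaluation. Theorem 5 shows that bounds on the size of values, even together with termination, give no elementary bound for unrestricted rewriting. For comparison, Baader and Giesl [4] obtain N2ExpTime-completeness of a related reachability problem when termination is proved by a size compatible polynomial order.

**Open problem:** Our hard systems are not confluent, and their termination proof depends on the meaning of the counters. What do tame systems accept under unrestricted rewriting when termination must be provable by a lexicographic path order?

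## References

[1] R. Amadio (2003), *Max-plus quasi-interpretations*, Proc. TLCA'03, Lecture Notes in Computer Science **2701**, Springer-Verlag.

[2] D. Angluin (1980), *Inductive inference of formal languages from positive data*, Information and Control **45**, pp. 117-135.

[3] T. Arts and J. Giesl (2000), *Termination of term rewriting using dependency pairs*, Theor. Comput. Sci. **236**, pp. 133-178.

[4] F. Baader and J. Giesl (2025), *Small term reachability and related problems for terminating term rewriting systems*, arXiv:2412.06047.

[5] G. Bonfante, J.-Y. Marion and J.-Y. Moyen (2011), *Quasi-interpretations a way to control resources*, Theor. Comput. Sci. **412**, pp. 2776-2796.

[6] E.M. Gold (1967), *Language identification in the limit*, Information and Control **10**, pp. 447-474.

[7] N.D. Jones (2001), *The expressive power of higher-order types or, life without CONS*, J. Functional Programming **11**(1).

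[8] C. Kop and J.G. Simonsen (2017), *Complexity hierarchies and higher-order cons-free term rewriting*, Logical Methods in Computer Science **13**(3); arXiv:1611.10334.

[9] C. Kop and J.G. Simonsen (2017), *The power of non-determinism in higher-order implicit complexity*, Proc. ESOP'17; arXiv:1701.05382.

[10] M.R.K. Krishna Rao (2004), *Inductive inference of term rewriting systems from positive data*, Proc. ALT'04, Lecture Notes in Artificial Intelligence **3244**, pp. 69-82.

[11] M.R.K. Krishna Rao (2006), *Learnability of term rewrite systems from positive examples*, Conferences in Research and Practice in Information Technology **51**.

[12] F.J. López-Fraguas, J. Rodríguez-Hortalá and J. Sánchez-Hernández (2009), *A fully abstract semantics for constructor systems*, Proc. RTA'09, Lecture Notes in Computer Science **5595**, Springer-Verlag.

[13] S. Schmitz (2016), *Complexity hierarchies beyond Elementary*, ACM Trans. Computation Theory **8**(1); arXiv:1312.5686.

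[14] T. Shinohara (1991), *Inductive inference of monotonic formal systems from positive data*, New Generation Computing **8**, pp. 371-384.

[15] L.J. Stockmeyer (1974), *The complexity of decision problems in automata theory and logic*, Ph.D. thesis, MIT.
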